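# Multiclass LDA as Least Squares via a Single Dimension Count

Claude

*Autonomous unpublished manuscript*

Linear Discriminant Analysis (LDA) is defined by an eigenvalue problem, whereas sparse models and regularization paths are most easily computed for regression. Ye, Chen, Janardan, and Kumar connected the two under the condition that the rank of the total scatter matrix is the sum of the between-class and within-class ranks. Under this condition, every nonzero discriminant eigenvalue equals one. Consequently, minimum-norm regression on a suitable class indicator matrix agrees with Uncorrelated LDA up to zero columns and an orthogonal transformation. In this paper, we prove their theorem under the same hypothesis from one inclusion of subspaces and one application of the rank-nullity theorem. No simultaneous diagonalization is needed, and the equivalence itself is obtained without decomposing any matrix. The same subspace shows that the rank condition is necessary for the eigenvalue statement.

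Categories and Subject Descriptors: G.1.3 [**Numerical Analysis**]: Numerical Linear Algebra

General Terms: Theory

Additional Key Words and Phrases: Linear discriminant analysis, least squares, rank additivity, null space

## 1. INTRODUCTION

In image analysis and genomics, a classifier is more useful when it depends on few features. Such sparsity is easy to impose on a regression model and harder to impose on an eigenvalue problem. The LdaPath algorithm [Ye et al. 2008], designed for annotating images of *Drosophila* embryos, therefore replaces LDA by a regression problem before adding an $L_1$ penalty. The replacement is justified by Theorem 2.1 of that paper, first published in Ye [2007]. Its only hypothesis concerns the total, between-class, and within-class scatter matrices:

$$\text{C1:}\qquad \operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w).$$

The original proof diagonalizes the three matrices simultaneously by means of two Singular Value Decompositions (SVDs), and then counts nonzero diagonal entries.

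The relationship has since been studied in several directions. Sun et al. [2009] treat a wider class of eigenvalue problems when the $n$ centered samples have rank $n-1$, which is more restrictive than C1. Zhang et al. [2010] relate regularized discriminant analysis to ridge regression. Lee and Kim [2015] prove that LDA and least squares solutions have the same range, and Ghiasi-Shirazi [2022] verifies directly that a solution of least squares type maximizes the LDA criterion. The last two conclusions do not by themselves give equality of distances, which is what a Nearest-Neighbor classifier uses.

In this paper, we present a short proof based on the subspace

$$\mathcal N=\operatorname{range}(S_t)\cap\operatorname{null}(S_w).\tag{1}$$

This subspace comes from null space LDA [Chen et al. 2000; Huang et al. 2002]. Ye and Xiong [2006] showed by simultaneous diagonalization that null space LDA and orthogonal LDA agree under C1. The work closest to ours is Sharma and Paliwal [2012], which describes null space LDA by the fixed-point equation $S_t^+S_bg=g$. In the account of that work by Feng and Wu [2014], the samples are linearly independent, and the eigenvalue statement is an input to the proof that $S_t^+S_b$ is idempotent. We borrow the subspace and the equation, and reverse the order of the argument. The proof has two steps:

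(1) The fixed-point equation places $\mathcal N$ inside the range of the regression matrix.

(2) Under C1, the dimension of $\mathcal N$ is so large that the two spaces coincide.

The regression matrix then satisfies the fixed-point equation itself, and the theorem follows by one multiplication.

## 2. METHODS

Let $x_1,\dots,x_n\in\mathbb R^d$ have labels $y_i\in\{1,\dots,k\}$. Class $j$ has $n_j\ge1$ members and centroid $c^{(j)}$, and $c$ is the mean of all samples. We write $A^+$ for the Moore-Penrose inverse. If $A$ is symmetric, then $A^+A=AA^+$ acts as the identity on $\operatorname{range}(A)$.

### 2.1 Scatter Matrices and Uncorrelated LDA

Put $\tilde X=[x_1-c,\dots,x_n-c]$ and

$$H_b=\frac1{\sqrt n}\left[\sqrt{n_1}\,(c^{(1)}-c),\dots,\sqrt{n_k}\,(c^{(k)}-c)\right].$$

The scatter matrices are

$$S_t=\frac1n\tilde X\tilde X^T,\qquad S_b=H_bH_b^T,\qquad S_w=\frac1n\sum_{i=1}^n(x_i-c^{(y_i)})(x_i-c^{(y_i)})^T.\tag{2}$$

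They satisfy $S_t=S_b+S_w$, because deviations from a centroid sum to zero over its class. Let $t=\operatorname{rank}(S_t)$ and $q=\operatorname{rank}(S_b)=\operatorname{rank}(H_b)$. All statements below are trivial when $q=0$.

An *Uncorrelated LDA (ULDA) transformation* [Ye 2005] is a matrix $G\in\mathbb R^{d\times q}$ whose columns are eigenvectors of $S_t^+S_b$ with nonzero eigenvalues, normalized by $G^TS_tG=I_q$.

### 2.2 The Regression Problem

The indicator matrix $Y\in\mathbb R^{n\times k}$ of Ye et al. [2008] has entries

$$Y_{ij}=\sqrt{n/n_j}\;\mathbf 1[y_i=j]-\sqrt{n_j/n}.$$

Since the columns of $\tilde X$ sum to zero, column $j$ of $\tilde XY$ is $\sqrt{nn_j}\,(c^{(j)}-c)$. Thus $\tilde XY=nH_b$, and the minimum-norm minimizer of $\|\tilde X^TW-Y\|_F$ is

$$W=(\tilde X\tilde X^T)^+\tilde XY=S_t^+H_b.\tag{3}$$

This matrix is called $W_3$ in their paper. The same identity gives $\operatorname{range}(H_b)\subseteq\operatorname{range}(\tilde X)=\operatorname{range}(S_t)$, so $S_tW=H_b$.

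### 2.3 The Equivalence Theorem

Some further notation is needed to state the theorem in its original form. Write $S_t=U_1\Sigma_t^2U_1^T$, where $U_1$ has $t$ orthonormal columns and $\Sigma_t$ is positive diagonal. Set $B=\Sigma_t^{-1}U_1^TH_b$. This matrix has rank $q$, since $U_1^T$ is injective on $\operatorname{range}(S_t)$. Let $\alpha_1\ge\dots\ge\alpha_q>0$ be its nonzero singular values, and let $\Sigma_{bq}=\operatorname{diag}(\alpha_1^2,\dots,\alpha_q^2)$. In other words, the $\alpha_i^2$ are the nonzero eigenvalues of

$$M=B^TB=H_b^TS_t^+H_b=H_b^TW.\tag{4}$$

Our proof uses only this last description. The final assertion below is Theorem 2.1 of Ye et al. [2008]. (The proof is in Appendix A.)

**THEOREM 2.1.** *If C1 holds, then $\operatorname{range}(W)=\mathcal N$, this space has dimension $q$, and $\Sigma_{bq}=I_q$.*

Knowing the range of $W$ lets us compare it with any ULDA transformation, without a formula for the eigenvectors. (The proof is in Appendix B.)

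**COROLLARY 2.1.** *If C1 holds, then for every ULDA transformation $G$ there is an orthogonal matrix $Q\in\mathbb R^{k\times k}$ with $W=[G,0]\,Q^T$. In particular, $\|W^T(x-x')\|=\|G^T(x-x')\|$ for all $x,x'\in\mathbb R^d$.*

The particular $G$ and $Q$ of Ye et al. [2008] are recovered as follows. Let $Z=U_1\Sigma_t^{-1}$, let $B=P\hat\Sigma Q^T$ be an SVD, and put $G^U=ZP_q$, where $P_q$ holds the first $q$ columns of $P$. From $S_t^+=ZZ^T$ and $Z^TS_tZ=I_t$ we get $S_t^+S_bG^U=ZBB^TP_q=G^U\Sigma_{bq}$ and $(G^U)^TS_tG^U=I_q$. Hence $G^U$ is a ULDA transformation. Moreover, $W=ZB=[G^U\Sigma_{bq}^{1/2},0]\,Q^T$, which equals $[G^U,0]\,Q^T$ under C1.

Ye et al. [2008, Proposition 2.1] also show that C1 forces each training class to collapse to a point. Both this statement and the eigenvalue statement have converses, which can alternatively be read from the generalized SVD [Howland et al. 2003]. (A direct proof is in Appendix C.)

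**PROPOSITION 2.1.** *The following are equivalent:*

(i) *C1 holds;*

(ii) $\Sigma_{bq}=I_q$;

(iii) $W^Tx_i=W^Tc^{(y_i)}$ *for $i=1,\dots,n$.*

All least squares minimizers have the same fitted values, and $x_i-c^{(y_i)}\in\operatorname{range}(\tilde X)$. Statement (iii) is therefore unchanged if $W$ is replaced by any other minimizer.

## 3. COMPARISON WITH EARLIER PROOFS

### 3.1 Proofs by Diagonalization

Table I lists the steps of the original argument beside those of ours.

Table I. Steps in the Two Proofs

| purpose | Ye et al. [2008] | this paper |
|---|---|---|
| preparation | combine two SVDs into a $d\times d$ congruence, and verify that it diagonalizes $S_t$, $S_b$, and $S_w$ | observe that $S_b=S_t$ on $\mathcal N$ |
| $\Sigma_{bq}=I_q$ | transfer C1 to the diagonal forms, and analyze the equality case of a count of nonzero entries | apply rank-nullity once, and multiply by $H_b^T$ |
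| equivalence with ULDA | derive a block eigendecomposition of $S_t^+S_b$, and compare it with a factorization of $W$ | expand $W$ in the basis $G$ |

### 3.2 Proofs for Independent Samples

The results of Sun et al. [2009] and Feng and Wu [2014] cited above require at least $t=n-1$. This implies C1, since $\operatorname{rank}(S_b)\le k-1$ and $\operatorname{rank}(S_w)\le n-k$. The converse fails. For example, the three two-point classes

$$(1,0,\pm1),\qquad(0,1,\pm1),\qquad(-1,-1,\pm1)$$

have $n=6$, $t=3$, $q=2$, and $\operatorname{rank}(S_w)=1$. Our proof covers such data without change.

### 3.3 Proofs by Rank Additivity

The eigenvalue statement is a form of Cochran's theorem [Cochran 1934]. It can be deduced from the classical fact that $\operatorname{rank}(A+C)=\operatorname{rank}(A)+\operatorname{rank}(C)$ implies $A(A+C)^+A=A$ [Marsaglia and Styan 1974]. That fact contains the whole difficulty, and we neither invoke it nor claim it as new. It is usually proved through full-rank factorizations of the summands, or through a direct sum decomposition of the range of $A+C$. Appendix A needs neither construction. It also identifies $\operatorname{range}(W)$ along the way, which is what the equivalence with ULDA requires.

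## 4. DISCUSSION

We have derived the equivalence of ULDA and least squares under C1 from the inclusion $\mathcal N\subseteq\operatorname{range}(W)$. The inclusion holds for every dataset, and C1 turns it into an equality. The theorem, the subspace, and the fixed-point equation are due to earlier authors. Our contribution is the short route between them.

As in the original theorem, the equality of distances concerns the unpenalized minimum-norm solution. We make no such claim for the $L_1$-penalized solutions computed by LdaPath.

## APPENDIX

### A. Proof of Theorem 2.1

PROOF. If $g\in\mathcal N$, then $S_bg=S_tg$ and $g\in\operatorname{range}(S_t)$, so

$$WH_b^Tg=S_t^+S_bg=S_t^+S_tg=g.\tag{5}$$

Hence $\mathcal N\subseteq\operatorname{range}(W)$. Since $\mathcal N$ is the kernel of $S_w$ restricted to $\operatorname{range}(S_t)$, rank-nullity and C1 give

$$\dim\mathcal N\ \ge\ t-\operatorname{rank}(S_w)\ =\ q\ =\ \operatorname{rank}(H_b)\ \ge\ \operatorname{rank}(W).$$

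Thus $\operatorname{range}(W)=\mathcal N$, with dimension $q$. Equation (5) now applies to the columns of $W$ and reads $WM=W$. Multiplying on the left by $H_b^T$ gives $M^2=M$, so every nonzero eigenvalue $\alpha_i^2$ of $M$ equals $1$. □

### B. Proof of Corollary 2.1

PROOF. The $q$ columns of $G$ are independent, because $G^TS_tG=I_q$. They lie in $\operatorname{range}(W)$, being eigenvectors of $S_t^+S_b=WH_b^T$ with nonzero eigenvalues. By Theorem 2.1, they form a basis of $\operatorname{range}(W)=\mathcal N$. Hence $S_wG=0$, and $W=GR^T$ for some $R\in\mathbb R^{k\times q}$. Multiplying on the left by $G^TS_t$ gives $R^T=G^TS_tW=G^TH_b$, and so

$$R^TR=G^TS_bG=G^TS_tG=I_q.$$

Complete $R$ to an orthogonal matrix $Q=[R,R']$. Then $W=[G,0]\,Q^T$. It follows that $WW^T=GG^T$, which gives the equality of distances. □

### C. Proof of Proposition 2.1

PROOF. Theorem 2.1 shows that (i) implies (ii).

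We have $W^TS_tW=W^TH_b=M$ and $W^TS_bW=M^2$. Therefore

$$\frac1n\sum_{i=1}^n\left\|W^T(x_i-c^{(y_i)})\right\|^2=\operatorname{trace}(W^TS_wW)=\operatorname{trace}(M-M^2)=\sum_{j=1}^q\alpha_j^2(1-\alpha_j^2),$$

and (ii) implies (iii).

Assume (iii). Then $S_wW=0$ by Equation (2), and $\operatorname{range}(W)\subseteq\operatorname{range}(S_t)$ by Equation (3). Hence $\operatorname{range}(W)\subseteq\mathcal N$. Each $x_i-c^{(y_i)}$ lies in $\operatorname{range}(S_t)$, so $S_w$ vanishes on the orthogonal complement of that space. Restricting $S_w$ to $\operatorname{range}(S_t)$ thus preserves its rank, and

$$t-\operatorname{rank}(S_w)=\dim\mathcal N\ge\operatorname{rank}(W)\ge\operatorname{rank}(S_tW)=q.$$

The reverse inequality follows from $S_t=S_b+S_w$. This proves (i). □
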